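\documentclass{amsart}
\usepackage{mathtools,amssymb,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Obs}{\mathcal{C}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Uad}{U_{ad}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\begin{document}

\title[The fully corrective conditional gradient method]
{The fully corrective conditional gradient method in fixed dimension:
sharp polylogarithmic complexity and time-optimal control}
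\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every differentiable convex objective and every compact convex set in $\R^d$,
the fully corrective conditional gradient method is shown to reach accuracy $\eps$
in $O(\log^d(1/\eps))$ iterations. The exponent is sharp for $d\ge3$.
The same argument bounds Kelley's cutting plane method, with ties broken by least norm,
by $O(\log^{d+1}(1/\eps))$ iterations.
For linear parabolic control systems, the minimal distance to a target is shown to have
a locally Lipschitz time derivative wherever it is positive.
Near a qualified solution, the optimal time can therefore be computed with
polylogarithmically many state and adjoint solves. This holds for finite dimensional
observations, and for finitely many mildly regular actuators whose switching functions
stay away from zero at the final time.
\end{abstract}

\maketitle

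\section{Introduction}

Our starting point is the time-optimal control problem
\begin{equation}\label{P}\tag{$P$}
\text{Minimize } T\quad\text{subject to}\quad
\left\{
\begin{aligned}
&T>0,\quad u_a\le u\le u_b,\\
&\partial_t y+Ay=Bu\ \text{ in }(0,T),\quad y(0)=y_0,\\
&\norm{\Obs y(T)-y_d}\le\delta_0,
\end{aligned}
\right.
\end{equation}
for a parabolic system with an observation operator $\Obs$.
Bonifacius and Kunisch \cite{BK}, who take $\Obs=\mathrm{Id}$, solve it by searching
for a root of the minimal distance function
\[
\delta(T)=\min_{u_a\le u\le u_b}\norm{\Obs y[u](T)-y_d}-\delta_0 .
\]
They use Newton's method for the root and a conditional gradient method to evaluate
$\delta$. Their quadratic rate for the outer loop and their linear rate for the inner loop
both rest on the structural assumption
\begin{equation}\label{eq:structural}
\abs*{\{\abs{B^*p}\le\eta\}}\le c\,\eta\qquad\text{for all }\eta>0
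\end{equation}
on the optimal adjoint state $p$. Without it, their bound for the inner loop is
$O(1/\eps)$ iterations. They also report two observations that this theory does not cover.
Newton's method converges quadratically even when \eqref{eq:structural} fails, and the inner
loop becomes much faster if it re-optimizes over stored points
\cite[Sections~6.3 and~8]{BK}.

The second observation raises a question about convex sets.
Without \eqref{eq:structural} the reachable set need be neither polyhedral nor strongly
curved at the solution. Does re-optimization give fast convergence nevertheless?
In finite dimensions we answer this question and determine the worst-case order.
On every compact convex set in $\R^d$, the fully corrective conditional gradient method
reaches accuracy $\eps$ after at most
\[
C_d\log^d(2GD/\eps)
\]
iterations, where $D$ bounds the diameter of the set and $G$ the gradient of the objective;
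see Theorem~\ref{thm:upper}. No curvature, growth or nondegeneracy condition is needed.
For $d\ge3$ the exponent $d$ cannot be lowered, and for the squared Euclidean distance
it cannot be lowered below $d-1$; see Theorem~\ref{thm:lower}.
The argument also applies to Kelley's cutting plane method in $\R^d$.
If the model minimizer of least norm is chosen in each step,
$O(\log^{d+1}(1/\eps))$ steps suffice; see Theorem~\ref{thm:kelley}.

Concerning the first observation, $\delta'$ exists and is locally Lipschitz wherever the
minimal distance is positive, for every control scenario of \cite{BK}; see
Theorem~\ref{thm:value}. This settles the regularity questions in open problems (ii) and
(iii) of that paper. Together, the results show that the bilevel method solves \eqref{P}
with polylogarithmically many state and adjoint solves, if it is started near an optimal
time $\bar T$ with $\delta'(\bar T)\ne0$; see Theorem~\ref{thm:total}.
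We prove this in two situations. Either $\Obs$ has finite dimensional range and the control
is arbitrary, or the full state is observed and there are finitely many mildly regular
actuators whose switching functions stay away from zero at the final time.
Distributed control with full observation is not covered by the complexity bound.

Let us describe earlier work. Re-optimization over all previously generated extreme points
appears for linear control problems in \cite{Dantzig}, and for smooth convex programs in
\cite{Holloway,Hohenbalken}. Linear convergence is known under a growth condition such as
the one implied by \eqref{eq:structural} \cite{Dunn}, for strongly convex objectives on
polytopes \cite{LJ}, and for sparse solutions satisfying nondegeneracy conditions
\cite{FGW,PW,BCFW}. The constants depend on the geometry of the set or of the solution.
For arbitrary compact convex sets of dimension $d\ge3$, the earlier bounds known to us are
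powers of $1/\eps$. Such powers are unavoidable in two neighboring settings.
Without the corrective step, convergence can be only algebraic in fixed dimension
\cite{CC,HRP}; see \cite{Pokutta} for recent upper bounds.
If the dimension may grow with $1/\eps$, algebraic lower bounds hold with the corrective
step as well \cite{Lan}, even on strongly convex sets \cite[Section~6]{Tfour}.

The cutting plane method of \cite{CG,Kelley} is the dual counterpart of the fully
corrective method. An example of Nemirovski shows that it can need a power of $1/\eps$
steps in fixed dimension; see \cite[Section~XV.1.1]{HUL}.
That example uses an unfavorable choice among the minimizers of the model.
By Theorem~\ref{thm:kelley}, the least norm choice always excludes this behavior.

The upper bound combines packing with a volume doubling argument of a familiar kind;
compare, e.g., \cite{RV}. The new ingredient is Step~1 in the proof of
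Proposition~\ref{prop:count}, which orders the generated points in a tree of bounded depth.
The one-dimensional building block of the lower bound is the well-known slow case of the
Newton--Dinkelbach iteration; cf.\ \cite{Radzik}.

Section~\ref{sec:notation} fixes the setting. The upper bounds are proved in
Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:value} treats the value function, and Section~\ref{sec:algorithm} the
algorithm for \eqref{P}. Open problems are listed in Section~\ref{sec:open}.

\section{Notation and main assumptions}\label{sec:notation}

\subsection{The fully corrective method}
Let $Z$ be a real Hilbert space with inner product $(\cdot,\cdot)$.
Let $K\subset Z$ be nonempty, convex and weakly compact, and let $f$ be convex and
differentiable near $K$.

\begin{algo}\label{alg:fc}
Choose $z_1\in K$ and set $P_1=\{z_1\}$. For $n=1,2,\dots$:
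\begin{enumerate}[(1)]
\item Choose a minimizer $v_n$ of $(\nabla f(z_n),\cdot)$ over $K$.
Set $g_n=(\nabla f(z_n),z_n-v_n)$.
\item Set $P_{n+1}=\conv(P_n\cup\{v_n\})$ and choose a minimizer $z_{n+1}$ of $f$
over $P_{n+1}$.
\end{enumerate}
\end{algo}

We call $v_n$ an \emph{atom} and $g_n$ the \emph{gap}.
The error $e_n=f(z_n)-\min_Kf$ is nonincreasing, and $e_n\le g_n$ by convexity.
If $g_n>0$, then $f(z_{n+1})<f(z_n)$, and we define the affine function
\[
L_n(z)=(\nabla f(z_n),z_n-z)/g_n .
\]
The choice of $v_n$, the optimality of $z_n$ and the convexity of $f$ give
\begin{equation}\label{eq:L}
\begin{gathered}
L_n\le1\ \text{ on }K,\qquad L_n(v_n)=1,\qquad L_n\le0\ \text{ on }P_n,\\
L_n(z_m)\ge\bigl(f(z_n)-f(z_m)\bigr)/g_n\ge0\quad\text{for }m\ge n.
\end{gathered}
\end{equation}

\begin{remark}
The acceleration in \cite[Section~6.3]{BK} is written with the earlier iterates and the
newest atom, and its implementation discards points of small weight.
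Our results concern Algorithm~\ref{alg:fc}, the usual fully corrective form,
in which all atoms are kept.
\end{remark}

\subsection{The control system}
The following is needed only in Sections~\ref{sec:value} and~\ref{sec:algorithm}.

\begin{assumption}\label{ass:system}
Let $V\hookrightarrow H\hookrightarrow V^*$ be a Gelfand triple, and let
$A\in\mathcal L(V,V^*)$ satisfy
$\langle Av,v\rangle+\omega_0\norm{v}_H^2\ge\alpha_0\norm{v}_V^2$
with $\alpha_0>0$ and $\omega_0\ge0$.
Let $\omega$ be a finite measure space, $B\in\mathcal L(L^2(\omega),V^*)$,
and $u_a<u_b$ in $L^\infty(\omega)$.
Let $\Obs\in\mathcal L(H,Z)$, $y_0\in H$, $y_d\in Z$ and
$0<\delta_0<\norm{\Obs y_0-y_d}$. Problem \eqref{P} has a feasible point.
\end{assumption}

We use standard properties of the semigroups generated by $-A$ and $-A^*$; see, e.g.,
\cite[Section~3.6]{Tanabe}. They are analytic in $s>0$ with values in $\mathcal L(V^*,V)$.
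On bounded time intervals they are bounded on $H$ and on $V$, and their norms in
$\mathcal L(V^*,H)$ and $\mathcal L(V^*,V)$ are $O(s^{-1/2})$ and $O(s^{-1})$.

Set $\Uad=\{w\in L^2(\omega):u_a\le w\le u_b\}$ and
\[
K_T=\{\Obs y[u](T)-y_d:\ u(t)\in\Uad\text{ for a.e. }t\in(0,T)\}.
\]
This set is convex and weakly compact. If $\bar z_T$ denotes its element of least norm,
then $\delta(T)=\norm{\bar z_T}-\delta_0$. The optimal time $\bar T$ of \eqref{P} is the
smallest root of $\delta$. For $z\in Z$, the \emph{switching function} is
$\phi[z](s)=B^*\e^{-sA^*}\Obs^*z$, where $s$ is the remaining time. We have
\begin{equation}\label{eq:duality}
(z,\Obs y[u](T)-y_d)=(z,\Obs\e^{-TA}y_0-y_d)
+\int_0^T(\phi[z](s),u(T-s))_{L^2(\omega)}\,\mathrm ds .
\end{equation}
Hence $u$ minimizes this expression if and only if $u(T-s)$ equals $u_a$ where
$\phi[z](s)>0$ and $u_b$ where $\phi[z](s)<0$.
For $K=K_T$ and $f=\frac12\norm{\cdot}^2$, a step of Algorithm~\ref{alg:fc} therefore
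consists of one adjoint solve, one state solve and a quadratic program on a simplex.

\section{Convergence in finite dimensions}\label{sec:upper}

We begin with the main result.

\begin{theorem}\label{thm:upper}
Let $K\subset\R^d$ be compact and convex with diameter at most $D$.
Let $f$ be convex and differentiable near $K$, with $\abs{\nabla f}\le G$ on $K$.
For $0<\eps\le GD$, every run of Algorithm~\ref{alg:fc} satisfies $g_n\le\eps$ for some
\[
n\le C_d\log^d(2GD/\eps),
\]
where $C_d$ depends only on $d$. In particular,
$e_n\le2GD\exp\bigl(-(n/C_d)^{1/d}\bigr)$ for all $n$.
\end{theorem}

\subsection{A counting principle}
The proof uses only three properties of the matrix $(L_n(v_k))$.
We state them with some slack, which will be needed in Section~\ref{sec:algorithm}.

\begin{proposition}\label{prop:count}
Let $r,s\ge1$ be integers and $R\ge1$. Suppose that $M\in\R^{N\times N}$ has the following
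properties.
\begin{enumerate}[(a)]
\item $M_{nk}\le1$ for all $n,k$, $M_{kk}=1$, and $M_{nk}\le0$ for $k<n$.
\item For every $m$ there are $\lambda_1,\dots,\lambda_m\ge0$, at most $s$ of them nonzero,
such that $\lambda_m>0$ and
\[
\sum_{k\le m}\lambda_kM_{nk}\ge-\lambda_m\qquad\text{for all }n\le m.
\]
\item There are $\xi_n,\zeta_k\in\R^r$ with $\abs{\xi_n}\le R$, $\abs{\zeta_k}\le1$ and
$\abs{M_{nk}-\xi_n\cdot\zeta_k}\le1/4$.
\end{enumerate}
Then $N\le2\beta^s$, where $\beta=2(4s+2)^r(1+r\log_2R)$.
\end{proposition}

\begin{proof}
For $0\le a<k\le N$, call $k$ a \emph{successor} of $a$ if
\[
M_{nk}\ge-s\qquad\text{for all }n\text{ with }a<n\le k.
\]

\textit{Step 1: Every $m$ is reached from $0$ by at most $s$ successor steps.}
Take the weights from (b) and let $0\le a<m$. Choose $k\in\{a+1,\dots,m\}$ with the largest
weight, so that $\lambda_k\ge\lambda_m>0$. Let $a<n\le k$.
By (a), the terms of the sum in (b) with index at most $a$ are nonpositive.
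Apart from the $k$-th term, at most $s-1$ nonzero terms remain, and each is at most
$\lambda_k$. Thus
\[
-\lambda_k\le-\lambda_m\le\lambda_kM_{nk}+(s-1)\lambda_k ,
\]
so $k$ is a successor of $a$. Start with $a=0$ and repeat this choice with the same weights.
The resulting indices increase strictly and carry positive weight.
Hence they reach $m$ after at most $s$ steps.

\textit{Step 2: Every $a$ has at most $\beta$ successors.}
In this step $k$ and $n$ denote successors of a fixed $a$. Put $\Gamma=s+1/4$.
Let $Q_k$ be the convex hull of the unit ball $\mathcal B\subset\R^r$ and the points
$\pm\xi_n$ with $n\le k$. These sets are symmetric and increasing, and
$\mathcal B\subset Q_k\subset R\mathcal B$.
For $n\le k$ we have $-s\le M_{nk}\le1$. Therefore $\abs{\xi\cdot\zeta_k}\le\Gamma$ for all
$\xi\in Q_k$. For $n>k$, (a) and (c) give $(\xi_k-\xi_n)\cdot\zeta_k\ge1/2$. It follows that
\begin{equation}\label{eq:separated}
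\xi_k-\xi_n\notin\tfrac1{2\Gamma}\operatorname{int}Q_k\qquad\text{for }k<n.
\end{equation}
Group the successors according to the integer part of $\log_2(\vol Q_k/\vol\mathcal B)$.
There are at most $1+r\log_2R$ groups. Consider a group with first element $k_0$ and last
element $k_1$. By \eqref{eq:separated}, the sets
$\xi_k+\frac1{4\Gamma}\operatorname{int}Q_{k_0}$, with $k$ in the group, are disjoint.
They lie in $(1+\frac1{4\Gamma})Q_{k_1}$, and $\vol Q_{k_1}\le2\vol Q_{k_0}$.
So the group has at most $2(4\Gamma+1)^r=2(4s+2)^r$ elements.

The two steps give $N\le\beta+\dots+\beta^s\le2\beta^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $g_n>\eps$ for $n=1,\dots,N+1$, and set $M_{nk}=L_n(v_k)$ for $n,k\le N$.
Property (a) is contained in \eqref{eq:L}.

Let $m\le N$. The point $z_{m+1}$ minimizes $(\nabla f(z_{m+1}),\cdot)$ over $P_{m+1}$,
and $\nabla f(z_{m+1})\ne0$ because $g_{m+1}>0$. Hence $z_{m+1}$ is a convex combination of
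those points among $z_1,v_1,\dots,v_m$ that lie in a certain hyperplane.
By Carath\'eodory's theorem, $d$ of them suffice. Let $\lambda_k$ be the weight of $v_k$.
Since $f(z_{m+1})<f(z_m)$, we have $z_{m+1}\notin P_m$, and so $\lambda_m>0$.
For $n\le m$, \eqref{eq:L} and $z_1\in P_n$ yield
\[
\sum_{k\le m}\lambda_kM_{nk}\ge L_n(z_{m+1})\ge0 .
\]
This is (b) with $s=d$. Finally, $M_{nk}=\xi_n\cdot\zeta_k$ with
\[
\zeta_k=\frac1{\sqrt2}\Bigl(1,\frac{v_k-z_1}{D}\Bigr),\qquad
\xi_n=\frac{\sqrt2}{g_n}\bigl((\nabla f(z_n),z_n-z_1),\,-D\nabla f(z_n)\bigr).
\]
Thus (c) holds with $r=d+1$ and $R=2GD/\eps$. Proposition~\ref{prop:count} gives
\[
N\le2\Bigl[2(4d+2)^{d+1}\bigl(1+(d+1)\log_2(2GD/\eps)\bigr)\Bigr]^d ,
\]
which proves the first assertion. The second follows because $e_n$ is nonincreasing and
$e_n\le g_n\le GD$.
\end{proof}

\subsection{Kelley's method}
Let $X\subset\R^d$ be compact and convex with diameter at most $D$.
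Let $F$ be convex on $X$, with a subgradient of norm at most $G$ available at every point.
Given $x_0,\dots,x_{n-1}\in X$ and such subgradients $\gamma_k$, put
\[
\ell_k(x)=F(x_k)+\gamma_k\cdot(x-x_k),\qquad F_n=\max_{k<n}\ell_k,\qquad t_n=\min_XF_n .
\]
We take as $x_n$ the minimizer of $F_n$ over $X$ with least Euclidean norm.
The numbers $t_n$ are nondecreasing lower bounds for $\min_XF$.

\begin{theorem}\label{thm:kelley}
With this choice of $x_n$ and $0<\eps\le GD$, we have $F(x_n)-t_n\le\eps$ for some
$n\le C_d\log^{d+1}(2GD/\eps)$.
\end{theorem}

\begin{proof}
Suppose that $g_n:=F(x_n)-t_n>\eps$ for $1\le n\le N$, and set
$M_{nk}=(\ell_k(x_n)-t_n)/g_n$. Then (a) holds. Property (c) holds with $r=d+2$ and
$R=5GD/\eps$, by taking
\[
\zeta_k=\frac1{\sqrt3}\Bigl(1,\frac{\ell_k(x_0)-F(x_0)}{2GD},\frac{\gamma_k}G\Bigr),\quad
\xi_n=\frac{\sqrt3}{g_n}\bigl(F(x_0)-t_n,\,2GD,\,G(x_n-x_0)\bigr).
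\]

To verify (b), let $(x,t)$ be a convex combination of the points $(x_n,t_n)$ with
$1\le n\le m$. We claim that $F_{m+1}(x)>t$. Otherwise
$t_m\le F_m(x)\le F_{m+1}(x)\le t\le t_m$. Then $x$ minimizes $F_m$, and $t_n=t_m$ for each
$n$ with positive weight. For these $n$ the point $x_m$ also minimizes $F_n$, so
$\abs{x_n}\le\abs{x_m}$. Hence $\abs{x}\le\abs{x_m}$, which forces $x=x_m$.
This contradicts $F_{m+1}(x_m)=F(x_m)>t_m$.

By the minimax theorem there is a convex combination $\ell=\sum_{k=0}^m\lambda_k\ell_k$ with
$\ell(x_n)>t_n$ for $1\le n\le m$. Among the convex combinations with the same gradient,
choose one with the largest constant term. This is a linear program with $d+1$ equality
constraints, so it has a solution with at most $d+1$ nonzero weights.
The inequality for $n=m$ shows that $\lambda_m>0$. The term $k=0$ can be dropped because
$\ell_0(x_n)\le t_n$. Thus (b) holds with $s=d+1$, and Proposition~\ref{prop:count} applies.
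\end{proof}

\section{Sharpness of the exponent}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $d\ge2$ there is $c_d>0$ such that the following holds for all sufficiently small
$\eps>0$.
\begin{enumerate}[(i)]
\item If $d\ge3$, there are a polytope $K$ in the unit ball of $\R^d$, a point $z_1\in K$,
and a smooth convex $f$ with $\abs{\nabla f}\le1$ and $\norm{\nabla^2f}\le1$ on $K$, such
that Algorithm~\ref{alg:fc} has $e_n>\eps$ for all $n\le c_d\log^d(1/\eps)$.
\item For $f=\frac12\abs{\cdot}^2$ there are such $K$ and $z_1$ with $e_n>\eps$ for all
$n\le c_d\log^{d-1}(1/\eps)$.
\end{enumerate}
In both cases these iterates and atoms are uniquely determined.
\end{theorem}

We fix an integer $m\ge2$, and $C$ denotes constants that depend only on the dimension.
A number is called \emph{short} if it is rational with numerator and denominator bounded by
$2^{Cm}$. A bounded number of arithmetic operations preserves shortness, with a larger $C$.
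A nonzero short number has modulus at least $2^{-Cm}$.

Below we choose a bounded number of parameters, one after the other, to be sufficiently
small. Each requirement prescribes the sign of a rational function of the current parameter
that has bounded degree and short coefficients. By Cauchy's bound on the roots of a
polynomial, such a function has constant sign on $(0,2^{-Cm})$.
Thus every parameter can be chosen short, regardless of the number of requirements.
The symbols $O(\cdot)$ refer to the current parameter, the earlier ones being fixed.

\subsection{Slow systems of inequalities}
Consider affine functions $\ell_i(q)=\nu_i\cdot q-c_i$, $1\le i\le N$, on $\R^k$, and put
$\mathbf 1=(1,\dots,1)$. We call the functions a \emph{slow system} if there are points
$q^0,\dots,q^N$ and index sets $I_0=\emptyset$ and $I_t\subset\{1,\dots,t\}$, with
$t\in I_t$ for $t\ge1$, such that for all $t$:
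\begin{enumerate}[(S1)]
\item The $\nu_i$, $i\in I_t$, are linearly independent, $\ell_i(q^t)=0$ for $i\in I_t$, and
$q^t=\sum_{i\in I_t}\lambda_i^t\nu_i$ with $\lambda_i^t>0$.
\item $\ell_i(q^t)>0$ for $i\le t$ with $i\notin I_t$.
\item If $t<N$, then $\ell_{t+1}(q^t)<0$ and $\ell_{t+1}(q^t)<\ell_i(q^t)$ for $i>t+1$.
\item $I_i\subset I_t$ for $i\in I_t$, and $\mathbf 1\cdot\nu_i>0$ for all $i$.
\end{enumerate}
So $q^t$ is the point of least norm that satisfies the first $t$ inequalities $\ell_i\ge0$,
and the next inequality is the one it violates most.
By (S1)--(S3), the points $q^t$ are distinct.

\begin{proposition}\label{prop:slow}
For every $k\ge0$ there is a slow system in $\R^k$ with short coefficients and
$N+1=(m+1)^k$.
\end{proposition}

\begin{proof}
For $k=0$ take the empty system. We pass from $k$ to $k+1$.

\textit{Step 1: Lifting the points into convex position.}
Define $\gamma_1,\dots,\gamma_N$ recursively by
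$\sum_{i\in I_t}\lambda_i^t\gamma_i=\abs{q^t}^2$.
By (S4), $\gamma_t$ is determined by a triangular system indexed by $I_t$.
Since $I_t$ has at most $k$ elements, $\gamma_t$ is short. For $\sigma>0$ put
\[
\tilde\ell_i(q,q_{k+1})=\ell_i(q)+\sigma\gamma_iq_{k+1},
\]
and let $\tilde q^t\in\R^{k+1}$ be the least norm solution of $\tilde\ell_i=0$, $i\in I_t$.
The Gram matrix of the gradients changes by $O(\sigma^2)$, and so do the coefficients
$\lambda_i^t$. Hence
\[
\tilde q^t=\bigl(q^t+O(\sigma^2),\ \sigma\abs{q^t}^2+O(\sigma^3)\bigr),
\]
and (S1)--(S4) persist for small $\sigma$. The affine function
$\chi_t(\tilde q)=(-2\sigma q^t,1)\cdot(\tilde q-\tilde q^t)$ vanishes at $\tilde q^t$, and
\begin{equation}\label{eq:exposed}
\chi_t(\tilde q^{t'})=\sigma\abs{q^{t'}-q^t}^2+O(\sigma^3)>0\qquad\text{for }t'\ne t.
\end{equation}
For small $\sigma$, moreover, $\mathbf 1\cdot\nabla\chi_t>0$, and $\nabla\chi_t$ is linearly
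independent of the $\nabla\tilde\ell_i$, $i\in I_t$. We fix such a $\sigma$.

\textit{Step 2: Inserting $m$ steps at each point.}
For $0\le t\le N$ and $1\le j\le m$ define
\[
\ell_{t,j}=W4^{-j}(\chi_t-2^j\rho),\qquad
q^{t,j}=\tilde q^t+2^j\rho\,w_t/\abs{w_t}^2 .
\]
Here $w_t\ne0$ is the component of $\nabla\chi_t$ orthogonal to the $\nabla\tilde\ell_i$,
$i\in I_t$. We first choose $\rho>0$ small and then $1/W>0$ small. Order the functions as
\[
\ell_{0,1},\dots,\ell_{0,m},\ \tilde\ell_1,\ \ell_{1,1},\dots,\ell_{1,m},\ \dots,\
\tilde\ell_N,\ \ell_{N,1},\dots,\ell_{N,m}.
\]
The initial point is $\tilde q^0=0$. To $\tilde\ell_t$ we assign the point $\tilde q^t$ and
the set $I_t$. To $\ell_{t,j}$ we assign $q^{t,j}$ and $I_t\cup\{(t,j)\}$.
This gives $(N+1)(m+1)$ points, and (S4) holds.

At $q^{t,j}$ the functions $\ell_{t,j}$ and $\tilde\ell_i$, $i\in I_t$, vanish.
In the representation of $q^{t,j}$, the coefficient of $\nabla\chi_t$ is positive and the
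other coefficients differ by $O(\rho)$ from those of $\tilde q^t$. This proves (S1).

For small $\rho$, the strict inequalities satisfied by the $\tilde\ell_i$ at $\tilde q^t$
also hold at all $q^{t,j}$. By \eqref{eq:exposed}, the functions $\ell_{t',i}$ with $t'\ne t$
are positive at $\tilde q^t$ and at all $q^{t,j}$. Furthermore,
\[
\ell_{t,i}(\tilde q^t)=-W\rho\,2^{-i},\qquad
\ell_{t,i}(q^{t,j})=-W\rho\,4^{-i}(2^i-2^j).
\]
The second expression is positive for $i<j$, which completes (S2).
The first expression has its unique minimum at $i=1$, and for $j<m$ the second has its
unique minimum at $i=j+1$. These minima are negative, and for large $W$ they lie below all
values of the $\tilde\ell_i$. At $q^{t,m}$ all new functions are nonnegative, so for $t<N$
the smallest function there is $\tilde\ell_{t+1}$. This proves (S3).
\end{proof}

\subsection{Realization by the conditional gradient method}

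\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the slow system in $\R^{d-1}$ from Proposition~\ref{prop:slow}, and write
$z=(x,h)\in\R^{d-1}\times\R$. Recall that a point $z\in P_n$ minimizes $f$ over $P_n$ if
$(\nabla f(z),v-z)\ge0$ for all generators $v$ of $P_n$.
For (i) we make the method run through $m$ copies of the slow system.

\textit{Step 1: The outer sequence.}
Let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors of $\R^{d-1}$, and let
$\tau_a=(-1/4)^a$. For $1\le a\le m$ put
\[
o_a=(\tau_a\mathbf e_1,\,2\tau_a^2),\qquad \pi_a=\tau_a\mathbf e_1+\tau_a^2\mathbf e_2 .
\]
Then
\begin{equation}\label{eq:outer}
(\pi_a,1)\cdot o_b=2(\tau_b-\tau_{a+1})^2-2\tau_{a+1}^2 .
\end{equation}
Among $b\le a$ this has its unique minimum at $b=a$.
For $a<m$, its unique minimum among all $b$ is at $b=a+1$.
For small $\vartheta>0$ the matrices
$E_a=(\mathbf e_2-2\tau_a\mathbf e_1)\mathbf 1^\top+\vartheta\,\mathrm{Id}$ are invertible,
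and by (S4)
\begin{equation}\label{eq:invisible}
(\pi_a-\pi_b)\cdot E_b\nu_i=(\tau_a-\tau_b)^2\,\mathbf 1\cdot\nu_i+O(\vartheta)>0
\qquad\text{for }a\ne b.
\end{equation}

\textit{Step 2: The objective.} For small $\kappa>0$ let
\[
\varphi_a(x)=\pi_a\cdot x-\tfrac12\tau_a^2
+\tfrac\kappa2\abs{E_a^{-1}(x-\tau_a\mathbf e_1)}^2 .
\]
At $x=\tau_a\mathbf e_1$ we have
$\varphi_a-\varphi_b=\frac12(\tau_a-\tau_b)^2+O(\kappa)>0$ for $b\ne a$.
All data are short, so $\max_b\varphi_b=\varphi_a$ on a ball of radius $2r_0$ about this
point, with $r_0>0$ short. Let $\varphi$ be the convolution of $\max_b\varphi_b$ with an even
nonnegative mollifier of radius $r_0$. Then $\varphi$ is smooth and strictly convex, and
$\nabla\varphi=\nabla\varphi_a$ within distance $r_0$ of $\tau_a\mathbf e_1$.
Set $f(x,h)=\varphi(x)+h$. This function has at most one minimizer on any convex set.

\textit{Step 3: The polytope and the iterates.}
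For small $\rho>0$, and then small $\eta>0$, put
\[
w_{a,i}=(E_a\nu_i,\,-\pi_a\cdot E_a\nu_i-\kappa\rho c_i),\qquad
v_{a,i}=o_a+w_{a,i}/\eta .
\]
Let $K$ be the convex hull of all $o_a$ and $v_{a,i}$. For $0\le t\le N$, the point
\[
z^{a,t}=o_a+\rho\sum_{i\in I_t}\lambda_i^tw_{a,i}
\]
is a convex combination of $o_a$ and the $v_{a,i}$ with $i\in I_t$.
The gradient of $f$ at this point is $p=(\pi_a+\kappa\rho E_a^{-\top}q^t,1)$.
Hence $p\cdot w_{a,i}=\kappa\rho\,\ell_i(q^t)$, and $p\cdot(z^{a,t}-o_a)=0$ by (S1).
It follows that
\begin{align*}
p\cdot(v_{a,i}-z^{a,t})&=\kappa\rho\,\ell_i(q^t)/\eta,\\
p\cdot(o_b-z^{a,t})&=(\pi_a,1)\cdot(o_b-o_a)+O(\rho),\\
p\cdot(v_{b,i}-z^{a,t})&=p\cdot(o_b-o_a)
+\bigl[(\pi_a-\pi_b)\cdot E_b\nu_i+O(\rho)\bigr]/\eta .
\end{align*}
For $b\ne a$ the last expression is positive, by \eqref{eq:invisible}.
By (S1), (S2) and \eqref{eq:outer}, the point $z^{a,t}$ therefore minimizes $f$ over the
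convex hull of
\[
o_b\ \ (b\le a),\qquad v_{b,i}\ \ (b<a),\qquad v_{a,i}\ \ (i\le t).
\]
If $t<N$, the unique next atom is $v_{a,t+1}$, by (S3) and the smallness of $\eta$.
If $t=N$ and $a<m$, it is $o_{a+1}$, by \eqref{eq:outer}.
So the method started at $z_1=o_1$ visits all $m(m+1)^{d-1}$ points $z^{a,t}$ in
lexicographic order. In particular, its first $m^d$ gaps are positive and short.

\textit{Step 4: Scaling.}
On $K$, the quantities $\abs z$, $\abs{\nabla f}$ and $\norm{\nabla^2f}$ are at most
$2^{Cm}$. A step of suitable length from $z_n$ towards $v_n$ then shows that
$e_n\ge2^{-Cm}$ for $n\le m^d$. Rescaling $z$ and $f$ yields the normalization in (i) and
changes only $C$. It remains to take $m$ proportional to $\log(1/\eps)$.

\textit{Step 5: The Euclidean case.}
Put $w_i=(\nu_i,-c_i)$ and $f(x,h)=\frac12\abs x^2+h+\frac12\kappa^2h^2$.
Let $z^t$ minimize $f$ over the span of the $w_i$, $i\in I_t$.
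Then $\nabla f(z^t)$ is orthogonal to these $w_i$ and to $z^t$.
For $\kappa=0$ we have $z^t=\sum_{i\in I_t}\lambda_i^tw_i$ and
$\nabla f(z^t)\cdot w_i=\ell_i(q^t)$ for all $i$.
Since $z^t$ is rational and continuous in $\kappa$, the strict inequalities in (S1)--(S3)
persist for small $\kappa>0$. Let $K=\conv\{0,w_1/\eta,\dots,w_N/\eta\}$ with $\eta$ small.
As in Step~3, the method started at $0$ visits $z^0,\dots,z^N$.
In the coordinates $(x,\kappa h+1/\kappa)$, the function $f$ is half the squared norm up to a
constant. The method is invariant under affine changes of coordinates, so (ii) follows as in
Step~4.
\end{proof}

\section{Properties of the minimal distance value function}\label{sec:value}

We return to the control system of Assumption~\ref{ass:system}. For $T>0$ and $z\in Z$ define
\[
\Ham(T,z)=\min_{w\in\Uad}(\phi[z](T),w)_{L^2(\omega)}-(z,\Obs A\e^{-TA}y_0).
\]

\begin{theorem}\label{thm:value}
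The map $T\mapsto\bar z_T$ is locally Lipschitz on $(0,\infty)$.
On the open set where $\delta(T)>-\delta_0$, the function $\delta$ is differentiable, and
\[
\delta'(T)=\Ham(T,\bar z_T)/\norm{\bar z_T}
\]
is locally Lipschitz.
\end{theorem}

\begin{proof}
Restrict all times to a compact subinterval of $(0,\infty)$.
By analyticity of the semigroup and boundedness of $\Uad$, we have
$\abs{\Ham(T,z)-\Ham(T,z')}\le c\norm{z-z'}$, and $\Ham$ is Lipschitz in $T$, uniformly for
bounded $z$. Put $\mu(T,z)=\min_{v\in K_T}(z,v)$.
Pointwise minimization in \eqref{eq:duality} shows that $\partial_T\mu=\Ham$.

Let $\psi(T)=\frac12\norm{\bar z_T}^2$. We have $\mu(T,\bar z_T)=\norm{\bar z_T}^2$ and
$\mu(T',\bar z_T)\le(\bar z_T,\bar z_{T'})$. Therefore
\begin{equation}\label{eq:envelope}
\int_T^{T'}\Ham(s,\bar z_T)\,\mathrm ds\le(\bar z_T,\bar z_{T'}-\bar z_T)
=\psi(T')-\psi(T)-\tfrac12\norm{\bar z_{T'}-\bar z_T}^2 .
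\end{equation}
Adding the same inequality with $T$ and $T'$ exchanged gives
\[
\norm{\bar z_{T'}-\bar z_T}^2
\le\int_T^{T'}\bigl[\Ham(s,\bar z_{T'})-\Ham(s,\bar z_T)\bigr]\mathrm ds
\le c\abs{T'-T}\,\norm{\bar z_{T'}-\bar z_T}.
\]
This is the Lipschitz continuity of $\bar z_T$. The two versions of \eqref{eq:envelope} now
yield $\psi(T')-\psi(T)=\Ham(T,\bar z_T)(T'-T)+O(\abs{T'-T}^2)$.
Since $\delta=\sqrt{2\psi}-\delta_0$, the remaining assertions follow.
\end{proof}

In particular, Newton's method for $\delta(T)=0$ converges locally q-quadratically whenever
$\delta'(\bar T)\ne0$. For $\Obs=\mathrm{Id}$, this condition is equivalent to the qualified
form of the optimality conditions for \eqref{P}; see \cite[Section~6.1]{BK}.
Neither unique continuation nor \eqref{eq:structural} is required.

\section{Algorithm}\label{sec:algorithm}

We now apply Algorithm~\ref{alg:fc} with $K=K_T$ and $f=\frac12\norm{\cdot}^2$.
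Optimality of $\bar z_T$ gives
\begin{equation}\label{eq:strong}
\norm{z_n-\bar z_T}^2\le2e_n\le2g_n .
\end{equation}

\begin{algo}\label{alg:newton}
Choose $T_0>0$ and $\eps>0$. For $j=0,1,\dots$, run Algorithm~\ref{alg:fc} on $K_{T_j}$ until
the gap at the current iterate $z$ is at most $\eps^2$, and set
\[
T_{j+1}=T_j-\frac{(\norm z-\delta_0)\norm z}{\Ham(T_j,z)} .
\]
\end{algo}

\begin{assumption}\label{ass:cases}
One of the following holds.
\begin{enumerate}[(A)]
\item The space $Z$ has finite dimension $d$.
\item $Z=H$, $\Obs=\mathrm{Id}$, and $\omega=\{1,\dots,N_c\}$ with the counting measure.
There is $\theta\in[0,1)$ with $\abs{B^*v}\le c\norm v_H^{1-\theta}\norm v_V^\theta$ for all
$v\in V$, and
\[
\liminf_{s\downarrow0}\abs{\phi_i[\bar z_{\bar T}](s)}>0\qquad\text{for }i=1,\dots,N_c .
\]
\end{enumerate}
\end{assumption}

Case (A) includes ordinary differential equations, and distributed or boundary control with
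finitely many observations. The optimal control need not be unique or bang-bang.
The estimate for $B^*$ in case (B) holds for actuators in $H$ with $\theta=0$, and for Neumann
boundary actuators of the heat equation with $\theta=1/2$.
The switching functions may have zeros of any multiplicity, whereas a multiple zero violates
\eqref{eq:structural}.

\begin{theorem}\label{thm:total}
Let Assumptions~\ref{ass:system} and~\ref{ass:cases} hold, and let $\delta'(\bar T)\ne0$.
There are $c$ and $\alpha$, with $\alpha=d$ in case (A), such that the following holds for
$T_0$ close to $\bar T$ and small $\eps$. After at most
\[
c\log^\alpha(1/\eps)\log\log(1/\eps)
\]
state and adjoint solves, Algorithm~\ref{alg:newton} has produced a time $T$ and an
admissible control $u$ with
\[
\abs{T-\bar T}\le c\,\eps,\qquad\norm{\Obs y[u](T)-y_d}\le\delta_0+c\,\eps .
\]
\end{theorem}

\subsection{The inner optimization}
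Suppose that $\norm z\le D$ on $K$. Then $g_n\le2D^2$, and a step of size $g_n/(4D^2)$ from
$z_n$ towards $v_n$ shows that
\begin{equation}\label{eq:descent}
e_n\ge e_n-e_{n+1}\ge g_n^2/(8D^2).
\end{equation}
In case (B) the set $K_T$ is in general infinite dimensional.
For this case we use the slack in Proposition~\ref{prop:count}.

\begin{lemma}\label{lem:approx}
Let $0<\eps\le D^2$, and let $J$ be an interval of indices with $g_n\ge\eps$ for $n\in J$.
Suppose that all $v_n$, $n\in J$, lie within distance $\eps^2/(16D^3)$ of a linear subspace
$Y$ of dimension $r$. Then $J$ has at most $C_r\log^{r+2}(2D^2/\eps)$ elements.
\end{lemma}

\begin{proof}
We may assume that $J$ is finite. Set $M_{nk}=L_n(v_k)$ for $n,k\in J$, so that (a) holds.
Let $\Pi$ be the orthogonal projection onto $Y$. Then
\begin{equation}\label{eq:projection}
\abs{M_{nk}-L_n(\Pi v_k)}\le\eps/(16D^2).
\end{equation}
Hence (c) holds in dimension $r+1$ with $R=2D^2/\eps$, by taking
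$\zeta_k=(1,\Pi v_k/D)/\sqrt2$ and $\xi_n=\sqrt2\,(\norm{z_n}^2,-D\Pi z_n)/g_n$.

For $m\in J$, write $z_{m+1}$ as a convex combination of a point of $P_{\min J}$ and the atoms
$v_k$ with $k\in J$, $k\le m$. Let $\lambda_k$ be the weight of $v_k$.
By \eqref{eq:L}, we have $\sum_k\lambda_kM_{nk}\ge0$ for $n\in J$ with $n\le m$.
By \eqref{eq:L} and \eqref{eq:descent},
\[
\lambda_m\ge L_m(z_{m+1})\ge g_m/(8D^2)\ge\eps/(8D^2).
\]
Carath\'eodory's theorem in $Y$ allows us to replace the weights $\lambda_k$, $k<m$, by
nonnegative weights of which at most $r+1$ are nonzero, without changing their sum or
$\sum_{k<m}\lambda_k\Pi v_k$. By \eqref{eq:projection}, this changes $\sum_k\lambda_kM_{nk}$
by at most $\eps/(8D^2)\le\lambda_m$. So (b) holds with $s=r+2$.
\end{proof}

\begin{proposition}\label{prop:inner}
Let Assumptions~\ref{ass:system} and~\ref{ass:cases} hold.
There are $c$ and $\alpha$, with $\alpha=d$ in case (A), such that for all $T$ near $\bar T$,
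all $z_1\in K_T$ and all $\eps\le1/2$, Algorithm~\ref{alg:fc} reaches $g_n\le\eps$ for some
$n\le c\log^\alpha(1/\eps)$.
\end{proposition}

\begin{proof}
The sets $K_T$ with $\bar T/2\le T\le2\bar T$ lie in a common ball of radius $D$.
Thus case (A) follows from Theorem~\ref{thm:upper}.
We consider case (B), where all constants will be independent of $T$ and $z_1$.

\textit{Step 1: Stability of the switching functions.}
The estimate for $B^*$ gives $\abs{B^*\e^{-sA^*}v}\le cs^{-(1+\theta)/2}\norm v_{V^*}$.
By duality, $\e^{-sA}B$ has integrable norm as an operator into $V$.
So the reachable states are bounded in $V$, and so are the differences $z-\bar z_{\bar T}$
with $z\in K_T$. Using the estimate for $B^*$ again, we obtain
\begin{equation}\label{eq:uniform}
\sup_{0<s\le2\bar T}\abs{\phi[z](s)-\phi[\bar z_{\bar T}](s)}
\le c\norm{z-\bar z_{\bar T}}^{1-\theta}\qquad\text{for }z\in K_T .
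\end{equation}
By assumption, the functions $\phi_i[\bar z_{\bar T}]$ are bounded away from zero on an
interval $(0,s_0]$ with $s_0<\bar T/2$. They are analytic on $(0,\infty)$ and do not vanish
identically. Hence there are $m\ge1$ and $c_0>0$ with
\begin{equation}\label{eq:finiteorder}
\max_{0\le j\le m}\abs{\partial_s^j\phi_i[\bar z_T](s)}\ge c_0
\qquad\text{for }s\in[s_0,2\bar T]\text{ and all }i.
\end{equation}
This holds first for $T=\bar T$, and then for $T$ near $\bar T$ by Theorem~\ref{thm:value}.

\textit{Step 2: Localization of the atoms.}
Let $T$ be near $\bar T$ and $e_n\le\eta\le\eta_0$, where $\eta_0\in(0,1)$ is small.
By \eqref{eq:strong} and \eqref{eq:uniform}, the functions $\phi_i[z_n]$ and
$\phi_i[\bar z_T]$ have the same nonzero sign on $(0,s_0]$.
On $[s_0,T]$ they differ by at most $c\sqrt\eta$.
The points $v_n$ and $\bar z_T$ minimize $(z_n,\cdot)$ and $(\bar z_T,\cdot)$ over $K_T$,
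respectively. With $b_i\in V^*$ denoting the $i$-th column of $B$, \eqref{eq:duality}
therefore gives
\[
v_n-\bar z_T=\sum_i\int_{\Sigma_i}\e^{-sA}b_i\,w_{n,i}(s)\,\mathrm ds,\quad
\Sigma_i=\{s\in[s_0,T]:\abs{\phi_i[\bar z_T](s)}\le c\sqrt\eta\},
\]
where the $w_{n,i}$ are uniformly bounded. The sets $\Sigma_i$ do not depend on $n$.

By \eqref{eq:finiteorder}, we can split $[s_0,T]$ into a bounded number of intervals, on each
of which one derivative of $\phi_i[\bar z_T]$ of some order $j\le m$ has modulus at least
$c_0/2$. If $j=0$, the interval does not meet $\Sigma_i$. If $j\ge1$, its intersection with
$\Sigma_i$ has at most $2j+1$ components, by Rolle's theorem.
On a component of length $l$, a $j$-th order difference gives
$(c_0/2)(l/j)^j\le2^jc\sqrt\eta$.
So the sets $\Sigma_i$ are unions of altogether at most $N_0$ intervals of length at most
$c\eta^{1/(2m)}$, where $N_0$ is independent of $\eta$.

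On each of these intervals, replace $s\mapsto\e^{-sA}b_i$ by its Taylor polynomial of degree
$8m$. Let $Y$ be the span of $\bar z_T$ and all Taylor coefficients.
Its dimension is at most $r=1+N_0(8m+1)$. If $\eta_0$ is small, then
\[
\operatorname{dist}(v_n,Y)\le c\eta^{4+1/(2m)}\le\eta^4/(16D^3)
\qquad\text{whenever }e_n\le\eta .
\]

\textit{Step 3: Counting.}
The indices with $\eta^2<e_n\le\eta$ form an interval on which $g_n\ge\eta^2$.
By Lemma~\ref{lem:approx}, there are at most $c\log^{r+2}(1/\eta)$ of them.
By \eqref{eq:descent} and $g_n\ge e_n$, the number of indices with $e_n>\eta_0$ is bounded.
We sum over $\eta=\eta_0,\eta_0^2,\eta_0^4,\dots$, which is a geometric sum.
Thus $e_n\le\eps^2/(8D^2)$ after at most $c\log^{r+2}(1/\eps)$ steps.
Then $g_n\le\eps$ by \eqref{eq:descent}.
\end{proof}

\subsection{The outer iteration}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
By Theorem~\ref{thm:value}, the update in Algorithm~\ref{alg:newton} with $z=\bar z_{T_j}$ is
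the Newton step for $\delta$, and $\delta'$ is Lipschitz and nonzero near $\bar T$.
The update is Lipschitz in $z$ near $\bar z_{\bar T}$, and
$\norm{z-\bar z_{T_j}}\le\sqrt2\,\eps$ by \eqref{eq:strong}. Hence
\[
\abs{T_{j+1}-\bar T}\le c\abs{T_j-\bar T}^2+c\,\eps .
\]
If $\abs{T_0-\bar T}$ and $\eps$ are small, the times stay near $\bar T$, and
$\abs{T_j-\bar T}\le2c\,\eps$ after $O(\log\log(1/\eps))$ steps.
By Proposition~\ref{prop:inner}, each step needs $O(\log^\alpha(1/\eps))$ solves.
The inner iterate $z$ at the last time $T_j$ is generated by the corresponding convex
combination $u$ of the stored controls. It satisfies
$\norm z\le\delta_0+\delta(T_j)+\sqrt2\,\eps=\delta_0+O(\eps)$.
\end{proof}

\section{Open problems}\label{sec:open}

Several questions remain.

\begin{enumerate}[(i)]
\item For the squared Euclidean distance, Theorems~\ref{thm:upper} and~\ref{thm:lower} place
the worst-case exponent between $d-1$ and $d$. Our examples depend on $\eps$ and are not
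constructed as reachable sets. We do not know whether convergence is linear on the reachable
set of every fixed time-invariant ordinary differential equation with box constraints.

\item The proof gives $C_d=d^{O(d^2)}$. It therefore yields no mesh-independent bound for
distributed or boundary control with full observation, as in the heat equation examples of
\cite{BK}. The rate in this case is open. So is the rate in case (B) when a switching function
tends to zero at the final time.

\item Property (a) in Proposition~\ref{prop:count} uses all earlier atoms.
It would be useful to know which rules for discarding atoms preserve a polylogarithmic bound.
\end{enumerate}

\end{document}
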